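\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\xsol}{x^{\mathrm{sol}}}
\newcommand{\xopt}{x^{\mathrm{opt}}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Fk}{\mathcal{F}_{k,\lambda}}
\newcommand{\Ck}{\mathcal{C}_{k,\lambda}}

\title{Parallelized Greedy Submodular Maximization\\ with Local Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents maximize a monotone submodular function by making greedy choices in $q\le n$ parallel iterations, the best competitive ratio is of order $q/n$. Sun, Grimsman and Marden proved this, showed that total curvature bounded away from one restores a constant ratio, and asked whether a property involving only a fixed number of decisions can also help. We determine how much it can. No class of objectives that contains the additive functions and is defined by values on sets of size at most $k+1$ has ratio above $(q+k)/n$. If the curvature with respect to any $k$ decisions is at most $\lambda<1$, and $q\ge2$, then the optimal ratio is asymptotic to $(q+(1-\lambda)k)/n$ as $n\to\infty$, and dividing the agents evenly does not attain it. Weighted set cover obeys a square-root law instead: for $0<\lambda\le1/2$, the optimal ratio is within absolute constant factors of $\min\{1,R/n\}$, where $R=q+(k/\lambda)\min\{\sqrt q,1/\lambda\}$. We extend this law to every budget of communication links, and for $k=1$ we find the exact leading constant as $n\to\infty$.
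\end{abstract}

\section{Introduction}

Sensor placement, target assignment and multi-robot exploration all ask a team of agents to choose actions whose joint value has diminishing returns. For such \emph{submodular} objectives there is a simple procedure: the agents decide one after another, and each takes the action that adds the most to the earlier choices. This greedy algorithm obtains at least half of the optimum \cite{fnw}, but it needs as many iterations as there are agents.

A line of work has therefore studied agents that see only some of the earlier choices \cite{gs,gahm}; see \cite{survey} for a survey. Sun, Grimsman and Marden \cite{sgm} considered $n$ agents that must finish in $q$ iterations. They showed that the best competitive ratio is $1/(1+\lceil(n-1)/q\rceil)$, that an essentially even partition of the agents attains it, and that a much sparser information graph does equally well. They also showed that if the objective has total curvature $\lambda$ \cite{cc}, then the ratio tends to $1-\lambda$ as $n/q$ grows. Total curvature is a demanding assumption, because it requires a decision to keep some value after \emph{all} other decisions are taken. Their paper closes by asking about properties that involve a fixed number of decisions.

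Such properties have since been studied in other models. Downie, Gharesifard and Smith \cite{dgs} introduced the natural local version of curvature, under the name cardinality curvature, for a single decision maker who can evaluate only small sets. In the multi-agent setting, Corah and Michael \cite{cm} had earlier bounded the loss from parallel execution by an additive sum of pairwise redundancies, for a class that includes weighted set cover. For one iteration and pairwise overlaps, the relevant estimate is Corr\'adi's lemma \cite[Ch.~2]{jukna}. To our knowledge, the optimal competitive ratio in $q\ge2$ iterations was not known under local curvature, even in order of magnitude for weighted set cover.

This leaves three questions:
\begin{itemize}
\item How far can a local property raise the ratio above $q/n$, and should the agents still be divided evenly?
\item Does the answer change for weighted set cover?
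\item Can most communication links still be removed at no cost?
\end{itemize}
A ratio of $Q/n$ is roughly what $Q$ iterations give without any assumption, so we describe an improvement by the number $Q-q$ of iterations that it is worth. Our contributions are as follows.
\begin{enumerate}
\item Theorem \ref{thm:general} shows that a property of $k+1$ decisions that all additive functions satisfy is worth at most $k$ iterations. For $q\ge2$ and $n\to\infty$, local curvature $\lambda<1$ is worth exactly $(1-\lambda)k$. An enlarged first iteration collects this gain, while the gain of the even partition decays exponentially in $q/k$.
\item Theorem \ref{thm:cover} determines the ratio for weighted set cover with $0<\lambda\le1/2$, up to absolute constants, for all $n,q,k$ and every budget of links. The sparse graphs of \cite{sgm} can now lose a factor of order $\sqrt q$.
\item Theorem \ref{thm:sharp} computes the worth of local curvature for weighted set cover, as $n\to\infty$, to within $6(k-1)/\lambda$ iterations. For pairwise curvature it is exact.
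\end{enumerate}
Section \ref{sec:model} sets up the model. Sections \ref{sec:general}, \ref{sec:cover} and \ref{sec:sharp} present the three theorems, and the appendices contain their proofs.

\section{Model}
\label{sec:model}

\subsection{Distributed Submodular Optimization}

We use the model of \cite{sgm}. Agent $i\in[n]$ has a finite nonempty set $X_i$ of decisions, and these sets partition a base set $S$. The objective $f:2^S\to\mathbb R_{\ge0}$ is normalized, monotone and submodular. That is, $f(\emptyset)=0$, and the marginal contribution $f(e\mid A)=f(A\cup\{e\})-f(A)$ is nonnegative and nonincreasing in $A$. We identify a profile $x\in X_1\times\dots\times X_n$ with its set of decisions, write $x_M=\{x_i:i\in M\}$, and let $\xopt$ be a profile of maximum value.

In \emph{weighted set cover}, each decision $e$ covers a subset $T(e)$ of a finite set of targets with weights $w(y)\ge0$. The value $f(A)$ is the weight of $T(A)=\bigcup_{e\in A}T(e)$.

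\subsection{Greedy Algorithm and Parallelization}

An \emph{information graph} $G=([n],E)$ lets agent $i$ observe the agents $\Nb_i=\{j<i:\{j,i\}\in E\}$. The greedy algorithm chooses
\[
\xsol_i\in\argmax_{e\in X_i}f(e\mid \xsol_{\Nb_i}),
\]
with ties resolved in the worst way, as in \cite{sgm}. The \emph{level} of agent $i$ is $1$ if $\Nb_i=\emptyset$, and otherwise one more than the largest level in $\Nb_i$. Let $\mathcal G_{n,q}$ be the set of graphs with all levels at most $q$. These are the graphs that can be executed in $q$ iterations.

An \emph{iteration assignment} splits $[n]$ into consecutive blocks $D_1,\dots,D_q$ of sizes $b_1,\dots,b_q\ge0$, and lets each agent observe all earlier blocks. The \emph{even assignment} puts agent $i$ in block $\lceil i/r\rceil$, where $r=\lceil n/q\rceil$. For a run of an assignment we write
\[
F_t=f(\xsol_{D_1\cup\dots\cup D_t}),\qquad F_0=0,\qquad \Delta_t=F_t-F_{t-1}.
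\]

For a class $\mathcal H$ of objectives, the \emph{competitive ratio} $\gamma(G;\mathcal H)$ is the infimum of $f(\xsol)/f(\xopt)$ over all instances with $f\in\mathcal H$ and $f(\xopt)>0$. Its maximum over assignments is $\rho(n,q;\mathcal H)$, and its maximum over $\mathcal G_{n,q}$ is $\eta(n,q;\mathcal H)$. Clearly $\rho\le\eta$.

All our guarantees start from a standard inequality \cite{gahm,sgm}. Let $m_i=f(\xsol_i\mid\xsol_{\Nb_i})$ be the gain that agent $i$ sees.

\begin{lemma}
\label{lem:basic}
If $M\subseteq[n]$ contains every $\Nb_i$, then $f(\xopt)\le f(\xsol_M)+\sum_i m_i$.
\end{lemma}
\begin{proof}
By monotonicity and submodularity, $f(\xopt)\le f(\xsol_M)+\sum_i f(\xopt_i\mid\xsol_M)$. The $i$th summand is at most $f(\xopt_i\mid\xsol_{\Nb_i})$, which is at most $m_i$ by the greedy rule.
\end{proof}

\subsection{Local Curvature}

\begin{definition}
Let $k\ge1$ be an integer and $\lambda\in[0,1]$. An objective has \emph{$k$-local curvature $\lambda$} if
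\[
f(e\mid A)\ge(1-\lambda)f(e)\qquad\text{for all $e\in S$ and $A\subseteq S\setminus\{e\}$ with $|A|\le k$.}
\]
We write $\Fk$ for the class of these objectives, and $\Ck$ for its weighted set cover members.
\end{definition}

In the terminology of \cite{dgs}, the $(k+1)$-cardinality curvature is at most $\lambda$. Removing the restriction on $|A|$ gives total curvature.

The case $\lambda=0$ has a wider meaning. A member of $\mathcal F_{k,0}$ agrees with an additive function on all sets of size at most $k+1$. Suppose that membership in a class $\mathcal H$ is determined by the values on such sets, and that $\mathcal H$ contains the additive functions. Then $\mathcal H\supseteq\mathcal F_{k,0}$, so every upper bound on the ratio for $\mathcal F_{k,0}$ also holds for $\mathcal H$.

\section{Optimal Parallel Structures under Local Curvature}
\label{sec:general}

Without assumptions, all agents of an iteration may duplicate one another, so that the iteration produces the value of a single agent. Local curvature guarantees that $k+1$ equally valuable decisions are worth at least $1+(1-\lambda)k$ times one of them. One might hope to gain this factor in every iteration. In fact it can be gained only once.

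\begin{theorem}
\label{thm:general}
Let $k\ge1$, $\lambda\in[0,1]$ and $\kappa=(1-\lambda)k$.
\begin{enumerate}
\item[(a)] For all $n$ and $q$, we have $\eta(n,q;\Fk)\le(q+\kappa)/n$.
\item[(b)] Suppose that $q\ge2$ and that $\nu=(n-1)/(q+\kappa)$ is at least $(k+1)^2+k$. Then
\[
\frac1{1+\lceil\nu\rceil}\le\rho(n,q;\Fk)\le\eta(n,q;\Fk)\le\frac1{1+\nu}.
\]
The lower bound holds for every assignment with
\begin{equation}
\label{eq:sizes}
b_1\le(1+\kappa)\lceil\nu\rceil,\qquad b_t\le\lceil\nu\rceil\quad(1<t<q),\qquad b_q\le\lceil\nu\rceil+1.
\end{equation}
\item[(c)] If $q$ divides $n$, the competitive ratio of the even assignment on $\Fk$ is at most
\[
\frac1n\left(q+\frac{(1-\lambda)q}{(1+1/k)^q-1}\right).
\]
\end{enumerate}
\end{theorem}

Part (b) is exact whenever $\nu$ is an integer. Since $(1+1/k)^q-1>q/k$ for $q\ge2$, part (c) shows that the even assignment is strictly suboptimal for $\lambda<1$ and large multiples $n$ of $q$. For example, let $n=100$, $q=2$, $k=1$ and $\lambda=0$. The sizes $(66,34)$ give the optimal ratio $1/34$, while $(50,50)$ gives at most $1/37.5$. With no assumption the best ratio is $1/51$.

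The upper bounds hold because local curvature does not survive conditioning. Later decisions can appear independent by overlapping with value that has already been collected, while all of them add the same new unit. Part (a) uses one instance for all graphs, so choosing the graph at random or with knowledge of $f$ does not help. The proof is in Appendix \ref{app:general}.

\section{Weighted Set Cover and Information Exchange}
\label{sec:cover}

For weighted set cover, local curvature $0$ forces additivity, so the examples behind Theorem \ref{thm:general} do not carry over. We now find what a small positive curvature is worth, and how many links are needed to benefit from it. From here on, $L=k/\lambda$.

\subsection{Preliminary: Overlaps and Densities}

The first tool is a $k$-wise form of the redundancy bound of \cite{cm}, which is also used in \cite{dgs}.

\begin{lemma}
\label{lem:overlap}
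If $f\in\Ck$, $A,B\subseteq S$ and $e\notin B$, then
$f(e\mid A)-f(e\mid A\cup B)\le\lambda\lceil|B|/k\rceil f(e)$.
\end{lemma}
\begin{proof}
The left side is at most the weight of $T(e)\cap T(B)$. Split $B$ into $\lceil|B|/k\rceil$ parts of size at most $k$. Each part covers weight at most $\lambda f(e)$ of $T(e)$.
\end{proof}

The second is the familiar fact that probabilistic coverage is a case of weighted set cover.

\begin{lemma}
\label{lem:density}
Take finitely many \emph{regions} $j$ with weights $\zeta_j\ge0$, and give each decision $e$ a \emph{density} $p_e(j)\in[0,1]$ on each region. There is a weighted set cover objective with
\[
f(e\mid A)=\sum_j\zeta_j\,p_e(j)\prod_{e'\in A}(1-p_{e'}(j))\qquad(e\notin A),
\]
and region $j$ contributes at most $\zeta_j$ to the value of any set.
\end{lemma}
\begin{proof}
For each $j$ and $B\subseteq S$, create a target that is covered exactly by the decisions in $B$, with weight $\zeta_j\prod_{e\in B}p_e(j)\prod_{e\notin B}(1-p_e(j))$.
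\end{proof}

\subsection{Main Result on Weighted Set Cover}

For an integer $s\ge1$, call each residue class of agents modulo $s$ a \emph{thread}. Let $G_s\in\mathcal G_{n,q}$ join two agents when they are in the same thread and in different blocks of the even assignment. Then $G_1$ is the even assignment, and $G_r$ is the union of disjoint cliques studied in \cite{sgm}.

\begin{theorem}
\label{thm:cover}
Let $n,q,k\ge1$, let $0<\lambda\le1/2$, and put
\[
R=q+\frac k\lambda\min\left\{\sqrt q,\frac1\lambda\right\}.
\]
For real $d\ge0$, let $\eta_d$ be the maximum of $\gamma(G;\Ck)$ over graphs $G\in\mathcal G_{n,q}$ with at most $dn$ edges. Then
\[
\frac1{82}\min\left\{1,\frac Rn,\frac{d+L}n\right\}\le\eta_d\le4\min\left\{1,\frac Rn,\frac{d+L}n\right\}.
\]
The lower bound is achieved by the empty graph or by some $G_s$. Moreover, the even assignment has ratio at least $\frac1{82}\min\{1,R/n\}$.
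\end{theorem}

For large $n$, one iteration gives a ratio of order $L/n$, but $q$ iterations give far less than $qL/n$ when $q$ and $L$ are large. The second term of $R$ grows like $\sqrt q$ and stops growing at $q=1/\lambda^2$.

Here is the intuition. Suppose that targets of weight $F$ are already covered. Each new decision can cover a random $1/(2L)$ fraction of them again. This raises its stand-alone value, and so permits an additional overlap of order $\lambda F/L$. One unit of new coverage spread over a fresh region of weight $z$ overlaps $k$ similar decisions by about $k/z$. Hence $z\approx L^2/F$ is allowed, and $F^2$ need only grow by about $L^2$ per iteration, until $z$ reaches $1$.

Theorem \ref{thm:cover} also shows that links can no longer be removed for free. Take $k=1$, $\lambda=1/q\le1/2$ and $n\ge R=q+q^{3/2}$. The optimal ratio has order $q^{3/2}/n$. The sparse graphs of \cite{sgm} have at most $qn$ edges, so their ratio is $O(q/n)$. The remedy is to use wider threads, with several agents per iteration.

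\begin{lemma}
\label{lem:thread}
Let $0<\lambda\le1/2$, let $0<\mu\le\max\{q,R-q\}$, and put $s=\lceil n/\mu\rceil$. Every information graph $G$ that contains $G_s$ satisfies $\gamma(G;\Ck)\ge\frac1{41}\min\{1,\mu/n\}$.
\end{lemma}

Lemma \ref{lem:thread} and Theorem \ref{thm:cover} are proved in Appendices \ref{app:thread} and \ref{app:cover}.

\section{Sharp Bounds for Weighted Set Cover}
\label{sec:sharp}

Optimizing the two densities in the intuition above leads to a recursion. Fix $0<\lambda<1$. The largest allowance for overlap that a unit of covered weight can supply is
\[
h=\max_{0\le p\le1}p\bigl((1-p)^k-(1-\lambda)\bigr)>0.
\]
Let $\psi:[1,\infty)\to[0,1)$ be the increasing bijection that equals $(1-1/z)^k$ for $z\ge k$ and is linear on $[1,k]$ with $\psi(1)=0$. Define
\begin{equation}
\label{eq:rec}
Q_0=0,\qquad z_t=\psi^{-1}\bigl(\max\{0,\,1-\lambda-hQ_{t-1}\}\bigr),\qquad Q_t=Q_{t-1}+z_t.
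\end{equation}

\begin{theorem}
\label{thm:sharp}
For all $n,q,k\ge1$ and $0<\lambda<1$,
\[
\left(\frac n{Q_q}+1+q+\frac{qk}h\right)^{-1}\le\rho(n,q;\Ck)\le\eta(n,q;\Ck)\le\frac{Q_q+6(k-1)/\lambda}n.
\]
In particular, for $k=1$ and fixed $q$ and $\lambda$, both $n\rho$ and $n\eta$ tend to $Q_q$ as $n\to\infty$, where
\[
Q_t=Q_{t-1}+\max\left\{1,\frac4{4\lambda+\lambda^2Q_{t-1}}\right\}.
\]
For every fixed $k$, if $q\to\infty$ and $\lambda^2q\to0$, then $Q_q\sim\sqrt{8q}\,k/\lambda$.
\end{theorem}

In the last regime the term $6(k-1)/\lambda$ is negligible. So when $n\to\infty$ first, $\sqrt8$ is the sharp constant in the square-root law for every fixed $k$. As a small example, take $k=1$ and $\lambda\le4/5$. Then $Q_1=1/\lambda$ and $Q_2=9/(5\lambda)$, so a second iteration improves the limiting ratio by a factor of exactly $9/5$. The proof, including the assignment that achieves the lower bound, is in Appendix \ref{app:sharp}.

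\section{Conclusion}

Total curvature keeps the competitive ratio constant as the team grows. Local curvature with fixed $k$ and $\lambda>0$ is worth only a bounded number of iterations, even for weighted set cover. It nevertheless changes the best design: general objectives call for a larger first iteration, and weighted set cover can call for more links.

Two gaps remain in the sharp results. Theorem \ref{thm:general}(b) requires $n$ to be large and leaves the rounding of $\nu$ open. Theorem \ref{thm:sharp} leaves an interval of $6(k-1)/\lambda$ iterations when $k\ge2$.

\appendix

\section{Proof of Theorem \ref{thm:general}}
\label{app:general}

\paragraph{The lower bound in (b).}
Let $a=\lceil\nu\rceil$. The bounds \eqref{eq:sizes} leave room for $\lfloor(q+\kappa)a\rfloor+1\ge n$ agents, so such an assignment exists.

We claim that $\sum_{i\in D_1}m_i\le aF_1$. Each term is at most $F_1$, so this is clear if $b_1\le k$, because $k\le a$. Otherwise, sort the terms as $m_{(1)}\ge m_{(2)}\ge\cdots$ and let $\bar m$ be their mean. These terms are singleton values. Adding the $k+1$ most valuable decisions in order and using local curvature gives
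\[
F_1\ge m_{(1)}+(1-\lambda)\sum_{j=2}^{k+1}m_{(j)}
=\lambda m_{(1)}+(1-\lambda)\sum_{j=1}^{k+1}m_{(j)}\ge(1+\kappa)\bar m.
\]
The claim follows from $b_1\le(1+\kappa)a$.

Every $i\in D_t$ has $m_i\le\Delta_t$ by monotonicity. Lemma \ref{lem:basic} with $M=[n]\setminus D_q$ now yields
\[
f(\xopt)\le F_{q-1}+aF_{q-1}+(a+1)\Delta_q=(a+1)f(\xsol).
\]

\paragraph{A family of objectives.}
We use weighted rank functions of nested matroids. The version with a single truncation is the example in \cite[Prop.~II.2]{dgs}. Given nonnegative additive functions $\omega_1,\dots,\omega_q,\omega_*$ on $S$ and caps $0=C_0\le C_1\le\dots\le C_q$, define
\[
g_0=0,\qquad g_t(A)=\min\{C_t,\ g_{t-1}(A)+\omega_t(A)\},\qquad g=g_q+\omega_*.
\]
Sums and truncations of monotone submodular functions are monotone and submodular, so $g$ is an objective. We use three observations.
\begin{enumerate}
\item[(i)] If $(k+1)(\omega_1+\dots+\omega_t)(e)\le C_t$ for all $e$ and $t$, then truncation has no effect on sets of size at most $k+1$. Hence $g\in\mathcal F_{k,0}$.
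\item[(ii)] If $\omega_t(A)\le C_t-C_{t-1}$ and $\omega_{t'}(A)=0$ for all $t'>t$, then $g(A)=g_{t-1}(A)+\omega_t(A)+\omega_*(A)$. This holds because $g_{t-1}\le C_{t-1}$.
\item[(iii)] Let $g^{(k)}\in\mathcal F_{k,0}$, and let $g^{(0)}$ be an objective with $g^{(0)}(e)\le g^{(k)}(e)$ for all $e$. Then $f=(1-\lambda)g^{(k)}+\lambda g^{(0)}$ lies in $\Fk$. Indeed, $f(e\mid A)\ge(1-\lambda)g^{(k)}(e)\ge(1-\lambda)f(e)$ whenever $|A|\le k$ and $e\notin A$.
\end{enumerate}
Each instance below specifies $g^{(j)}$ for $j\in\{0,k\}$ and takes $f$ as in (iii). Weights that are not mentioned are zero.

\paragraph{Part (a).}
Let $X_i=\{u_{i,1},\dots,u_{i,q},v_i\}$, with $\omega_t(u_{i,t})=\omega_*(v_i)=1$ and $C_t=t+j$ for $t\ge1$. Every singleton has value $1$, and $f\in\Fk$ by (i) and (iii).

Fix $G\in\mathcal G_{n,q}$. By induction on $t$, each agent $i$ at level $t$ may choose $u_{i,t}$. Indeed, it observes only decisions $u_{i',t'}$ with $t'<t$, so by (ii) its marginal contribution is $1$, the largest possible. This run has value at most $q+\kappa$, while the decisions $v_i$ have value $n$.

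\paragraph{Part (c).}
Let $\sigma_t=(1+1/k)^t$ and $X_i=\{u_i,v_i\}$, with $\omega_t(u_i)=\omega_*(v_i)=\sigma_t$ for $i\in D_t$. Use the caps $C_t=(k+1)\sigma_t$ for $g^{(k)}$ and $C_t=\sigma_1+\dots+\sigma_t$ for $g^{(0)}$. Then $f\in\Fk$ by (i) and (iii). In both cases $C_t-C_{t-1}\ge\sigma_t$, so by (ii) every agent may choose $u_i$. With $\Sigma=\sum_t\sigma_t$, this run has
\[
f(\xsol)\le(1-\lambda)(k+1)\sigma_q+\lambda\Sigma,\qquad f(\xopt)\ge\frac nq\,\Sigma.
\]
Substituting $\Sigma=(k+1)(\sigma_q-1)$ gives the stated bound.

\paragraph{The upper bound in (b).}
Fix $G\in\mathcal G_{n,q}$, and call a level \emph{large} if it has at least $(k+1)^2$ agents. Give each agent outside the large levels a single decision with zero weights. Suppose that there are $q'$ large levels, with $n'$ agents in total, and renumber them $1,\dots,q'$ in order. Since $\nu\ge(k+1)^2+k$,
\begin{equation}
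\label{eq:large}
n'\ge n-(q-q')(k+1)^2\ge1+\nu(q'+\kappa)+(q-q')k.
\end{equation}
In particular $q'\ge1$. We use $q'$ caps $C_t=t+j$. An agent $i$ at large level $t$ has $X_i=\{u_i,v_i\}$, with $\omega_t(u_i)=\omega_*(v_i)=1$. If $q'\ge2$, then for each of the $b$ agents at large level $q'$ we also set
\[
\omega_{q'-1}(u_i)=\omega_{q'-1}(v_i)=\varepsilon_j:=C_{q'-1}/b.
\]
Here $\varepsilon_0\le\varepsilon_k$ and $(k+1)\varepsilon_k\le(q'-1+k)/(k+1)\le q'-1$. So (i) and (iii) apply, and $f\in\Fk$.

Let $i$ be at large level $t$, and let $B$ consist of decisions $u_{i'}$ from lower levels and decisions with zero weights. The functions $\omega_1,\dots,\omega_{t-1}$ agree on $u_i$ and $v_i$, so (ii) gives $f(B\cup\{u_i\})=f(B\cup\{v_i\})$. Thus all $n'$ agents may choose $u_i$, for a value of at most $q'+\kappa$.

If $q'\ge2$, the decisions $v_i$ together fill the cap $C_{q'-1}$, and so have value $n'+q'-1+\kappa$. By \eqref{eq:large},
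\[
\frac{f(\xopt)}{f(\xsol)}\ge1+\frac{n'-1}{q'+\kappa}\ge1+\nu.
\]
If $q'=1$, then $q-q'\ge1$, and \eqref{eq:large} gives
\[
\frac{f(\xopt)}{f(\xsol)}\ge\frac{n'}{1+\kappa}\ge\nu+\frac{1+k}{1+\kappa}\ge1+\nu.
\]
This completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:thread}}
\label{app:thread}

Write $x=\xsol$ and fix a thread $M$. It has at most $\lceil n/s\rceil\le\lceil\mu\rceil$ agents, and at most $\lceil r/s\rceil=\lceil n/(qs)\rceil\le\lceil\mu/q\rceil$ in each block. For $i\in M$, split the decisions of the agents $j<i$ of $M$ into the set $A_i$ from earlier blocks and the set $B_i$ from the block of $i$. Then
\[
m_i\le f(x_i\mid A_i),\qquad |B_i|<\mu/q,\qquad\sum_{i\in M}f(x_i\mid A_i\cup B_i)=f(x_M)\le f(x).
\]

We show that $\sum_{i\in M}m_i\le20f(x)$. If $\mu\le q$, every $B_i$ is empty and we are done. Otherwise $\theta=\mu/L$ satisfies $\theta\le\min\{\sqrt q,1/\lambda\}$.

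Split $M$ into groups of size at most $\ell=1+k\lfloor1/(2\lambda)\rfloor$. Since $\ell\ge L/4$, at most $\lceil\mu/\ell\rceil\le1+4\theta$ groups are needed. By Lemma \ref{lem:overlap} with $A=\emptyset$, a decision keeps at least half of its value given the rest of its group. The singleton values in a group therefore sum to at most $2f(x)$, and
\begin{equation}
\label{eq:single}
\sum_{i\in M}f(x_i)\le(2+8\theta)f(x).
\end{equation}
Hence
\begin{subequations}
\begin{align}
\sum_{i\in M}m_i&\le f(x)+\Bigl(\lambda+\frac\theta q\Bigr)\sum_{i\in M}f(x_i)\label{eq:t1}\\
&\le\Bigl(1+2\lambda+8\lambda\theta+\frac{2\theta}q+\frac{8\theta^2}q\Bigr)f(x)\label{eq:t2}\\
&\le20f(x),\label{eq:t3}
\end{align}
\end{subequations}
where \eqref{eq:t1} uses Lemma \ref{lem:overlap} and $\lambda\lceil|B_i|/k\rceil\le\lambda+\theta/q$, \eqref{eq:t2} uses \eqref{eq:single}, and \eqref{eq:t3} uses the bounds on $\theta$ and $\lambda$.

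Summing over threads and applying Lemma \ref{lem:basic} gives $f(\xopt)\le(1+20s)f(x)\le(21+20n/\mu)f(x)$, which proves the lemma.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:cover}}
\label{app:cover}

\paragraph{Lower bounds.}
The even assignment contains every $G_s$, so Lemma \ref{lem:thread} with $\mu=R/2$ gives its guarantee.

For $s=\lceil n/\mu\rceil$, all degrees in $G_s$ are at most $\mu$. So if $d>0$, the choice $\mu=\min\{2d,R/2\}$ respects the budget. Lemma \ref{lem:thread} with one iteration shows that the empty graph achieves the guarantee with $\mu=L$. It remains to note that
\[
\max\bigl\{L,\min\{2d,R/2\}\bigr\}\ge\tfrac12\min\{R,d+L\}.
\]

\paragraph{The upper bound $4R/n$.}
We use Lemma \ref{lem:density}, with unmentioned densities equal to zero. Let $X_i=\{u_{i,1},\dots,u_{i,q},v_i\}$, where $v_i$ covers a private target of weight $1$. Region $0$ has weight $Z$, and every $u_{i,t}$ has density $1/(2L)$ on it. Each region $t\in[q]$ has weight $z\ge1$, and the decisions $u_{i,t}$ have density $1/z$ on it.

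Put $\sigma=Z/(2L)$, so that $f(u_{i,t})=\sigma+1$. By the union bound, any $k$ other decisions reduce this value by at most $\lambda\sigma/2+\min\{1,k/z\}$. Hence $f\in\Ck$ provided that $\min\{1,k/z\}\le\lambda Z/(4L)$. This holds for both of the choices
\[
(Z,z)=(4L/\lambda,\ 1)\qquad\text{and}\qquad(Z,z)=\bigl(2L\sqrt q,\ \max\{1,2L/\sqrt q\}\bigr).
\]
The better one has $Z+qz\le q+4L\min\{\sqrt q,1/\lambda\}\le4R$.

Fix $G\in\mathcal G_{n,q}$. By induction on $t$, each agent $i$ at level $t$ may choose $u_{i,t}$. Indeed, no observed decision touches region $t$, so $u_{i,t}$ gains the maximum amount $1$ outside region $0$. Inside region $0$, the decisions $u_{i,1},\dots,u_{i,q}$ gain equally and $v_i$ gains nothing. This run has value at most $Z+qz$, while $f(\xopt)\ge n$.

\paragraph{The upper bound $4(d+L)/n$.}
Let $G$ have at most $dn$ edges, and put $p=1/(d+L)$. Let $X_i=\{u_i,v_i\}$. Every $u_i$ has density $p$ on a common region of weight $1$, and $v_i$ covers a private target of weight $p(1-p)^{|\Nb_i|}$. Since $kp\le\lambda$, we have $f\in\Ck$. Every agent may choose $u_i$, for a total value of at most $1$. By convexity and $\sum_i|\Nb_i|\le dn$,
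\[
f(\xopt)\ge p\sum_i(1-p)^{|\Nb_i|}\ge np(1-p)^d\ge np/3,
\]
where the last step uses $p\le1/(d+1)$. The ratio is thus at most $3(d+L)/n$, and it is trivially at most $1$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

Let $H(p)=p((1-p)^k-(1-\lambda))$, and let $p_*\in(0,1)$ satisfy $H(p_*)=h$. The equation $H'(p_*)=0$ reads
\[
(1-p_*)^{k-1}\bigl(1-(k+1)p_*\bigr)=1-\lambda.
\]
Both factors are positive, so the left side lies between $1-2kp_*$ and $1-(k+1)p_*$. It follows that
\begin{equation}
\label{eq:pstar}
\frac\lambda{2k}\le p_*\le\frac\lambda{k+1},\qquad\frac h{p_*}=kp_*(1-p_*)^{k-1}\ge\frac\lambda6.
\end{equation}

The function $\psi$ is concave and differentiable, and $\psi(z)\ge(1-1/z)^k$ for all $z\ge1$. To see this, note that $(1-1/z)^k$ is concave for $z\ge(k+1)/2$, which settles the case $k=1$. For $k\ge2$, its derivative at $z=k$ is $(k-1)^{k-1}/k^k$, which is the slope of the linear part. Its quotient by $z-1$ is increasing on $(1,k]$, so it lies below that part.

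For a function $\phi$ on targets or regions, $\int\phi$ denotes its weighted sum.

\paragraph{Lower bound.}
Put $a_t=h/\psi'(z_t)$ if $z_t>1$, and $a_t=0$ if $z_t=1$. Consider any assignment, and let $W_t=\sum_{i\in D_t}m_i$. We first show that $0\le a_t<1$ and
\begin{equation}
\label{eq:round}
(z_t+a_tQ_{t-1})W_t\le b_t(\Delta_t+a_tF_{t-1})+\frac khF_q.
\end{equation}
If $z_t=1$, this follows from $m_i\le\Delta_t$. Suppose that $z_t>1$, so that $\psi(z_t)=1-\lambda-hQ_{t-1}$. For $0<p\le1$, concavity gives $(1-p)^k\le\psi(z_t)+\psi'(z_t)(1/p-z_t)$, which rearranges to
\begin{equation}
\label{eq:tangent}
H(p)\le\psi'(z_t)\bigl(1-p\,(z_t+a_tQ_{t-1})\bigr).
\end{equation}
Taking $p=p_*$ shows that $h<\psi'(z_t)$, and hence $a_t<1$.

We may assume $b_t\ge1$. Let $p(y)$ be the fraction of agents in $D_t$ whose decision covers target $y$. Draw $i,j_1,\dots,j_k$ independently and uniformly from $D_t$. Given $i$, the other draws all avoid $i$ with probability at least $1-k/b_t$. Local curvature therefore gives
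\[
\int p(1-p)^k=\mathbb E\,f\bigl(\xsol_i\mid\xsol_{\{j_1,\dots,j_k\}}\bigr)\ge\Bigl(1-\frac k{b_t}\Bigr)(1-\lambda)\int p.
\]
Since $\int p\le F_q$, we obtain $\int H(p)\ge-kF_q/b_t$.

Targets covered before iteration $t$ contribute at most $hF_{t-1}$ to $\int H(p)$. Targets first covered in iteration $t$ have total weight $\Delta_t$, and the integral of $p$ over them is $W_t/b_t$. All other targets have $p=0$. By \eqref{eq:tangent},
\[
-\frac{kF_q}{b_t}\le hF_{t-1}+\psi'(z_t)\Bigl(\Delta_t-(z_t+a_tQ_{t-1})\frac{W_t}{b_t}\Bigr).
\]
Multiplying by $b_t/\psi'(z_t)$ and using $\psi'(z_t)>h$ proves \eqref{eq:round}.

We now choose the assignment. Let $c_t=\prod_{j=t+1}^q(1-a_j)$. Since $c_{t-1}=(1-a_t)c_t$, two sums telescope:
\begin{equation}
\label{eq:tele}
\sum_{t=1}^qc_t(\Delta_t+a_tF_{t-1})=F_q,\qquad\sum_{t=1}^qc_t(z_t+a_tQ_{t-1})=Q_q.
\end{equation}
By the second identity, there are block sizes with sum $n$ and
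\[
b_t\le\bigl\lceil n\,c_t(z_t+a_tQ_{t-1})/Q_q\bigr\rceil.
\]
We have $z_t+a_tQ_{t-1}\ge1$ and $\Delta_t+a_tF_{t-1}\le F_q$, so \eqref{eq:round} gives
\[
W_t\le\frac n{Q_q}\,c_t(\Delta_t+a_tF_{t-1})+\Bigl(1+\frac kh\Bigr)F_q.
\]
Summing over $t$, and using the first identity in \eqref{eq:tele} and Lemma \ref{lem:basic}, proves the lower bound.

\paragraph{Upper bound.}
Fix $G\in\mathcal G_{n,q}$. We apply Lemma \ref{lem:density} with regions $0,1,\dots,q$, some of them split in two. Region $t\ge1$ has weight $z_t$. Region $0$ has weight $z_0=(k-1)p_*/h$, which is at most $6(k-1)/\lambda$ by \eqref{eq:pstar}.

On each region $t\ge1$ there is a density $\pi_t$ with
\begin{equation}
\label{eq:pi}
\int\pi_t=1,\qquad\int\pi_t(1-\pi_t)^k=\psi(z_t),\qquad\pi_t\ge p_*.
\end{equation}
If $z_t\ge k$, take $\pi_t=1/z_t$. The last condition then follows from $\psi(z_t)\le1-\lambda<(1-p_*)^k$. If $z_t<k$, write $z_t=(1-\alpha)+\alpha k$ with $0\le\alpha<1$. Take density $1$ on a part of weight $1-\alpha$, and density $1/k>p_*$ on the remaining part of weight $\alpha k$. We extend $\pi_t$ by zero outside region $t$.

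Let $X_i=\{u_i,v_i\}$, where $v_i$ covers a private target of weight $1$. If $i$ has level $t$, then $u_i$ has density $p_*$ on regions $0,\dots,t-1$, density $\pi_t$ on region $t$, and density zero on later regions. Lower levels do not touch region $t$, so $u_i$ gains at least $1$ and every agent may choose it. This run has value at most $z_0+Q_q$, while $f(\xopt)\ge n$.

It remains to check that $f\in\Ck$. The decisions $v_i$ overlap nothing and can be ignored. Let $u$ have level $t$, so that $f(u)=p_*(z_0+Q_{t-1})+1$. Let $A$ consist of at most $k$ other decisions $u_i$, of which $j$ have levels $t_1,\dots,t_j$ below $t$. On regions $0,\dots,t-1$,
\[
\prod_{e\in A}(1-p_e)\ge(1-p_*)^k\prod_{l=1}^j(1-\pi_{t_l})\ge(1-p_*)^k-\sum_{l=1}^j\pi_{t_l}.
\]
Multiply by $p_*$ and integrate over these regions. Writing $\sigma$ for the contribution of region $t$ to $f(u\mid A)$, we get
\begin{equation}
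\label{eq:slack}
f(u\mid A)-(1-\lambda)f(u)\ge h(z_0+Q_{t-1})-jp_*+\sigma-(1-\lambda).
\end{equation}
There are two cases.
\begin{itemize}
\item If $j\le k-1$, then $hz_0\ge jp_*$. Every member of $A$ has density at most $\pi_t$ on region $t$, so \eqref{eq:pi} and \eqref{eq:rec} give $\sigma\ge\psi(z_t)\ge1-\lambda-hQ_{t-1}$.
\item If $j=k$, no member of $A$ touches region $t$. Then $\sigma=1$, and $jp_*\le\lambda$ by \eqref{eq:pstar}.
\end{itemize}
In both cases the right side of \eqref{eq:slack} is nonnegative, as required.

\paragraph{Evaluating the recursion.}
For $k=1$ we have $h=\lambda^2/4$ and $\psi(z)=1-1/z$, which gives the stated recursion.

Now fix $k$, and let $q\to\infty$ with $\lambda^2q\to0$. For $p=O(\lambda)$ we have $H(p)=p(\lambda-kp)+O(\lambda^3)$, so \eqref{eq:pstar} implies $h\sim\lambda^2/(4k)$. Comparing the lower bound just proved with Theorem \ref{thm:cover} as $n\to\infty$ shows that $Q_q\le4R=O(\sqrt q/\lambda)$. Hence $\lambda+hQ_{t-1}\to0$ uniformly for $t\le q$, and \eqref{eq:rec} gives, again uniformly,
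\[
z_t\sim\frac k{\lambda+hQ_{t-1}}\sim\frac{4L^2}{4L+Q_{t-1}}.
\]
With $Y_t=4+Q_t/L$, this implies $Y_t^2-Y_{t-1}^2=8+o(1)+O(Y_{t-1}^{-2})$, where the last term is nonnegative. Eventually $Y_t^2\ge16+7t$ for all $t\le q$, so those terms sum to $O(\log q)$. Therefore $Y_q^2\sim8q$, and $Q_q\sim\sqrt{8q}\,L$.\hfill$\blacksquare$

\end{document}
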